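# Worst-Case Matrix Completion at the Parameter-Counting Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ matrix of size $n_1\times n_2$ has $r(n_1+n_2-r)$ degrees of freedom, so it cannot fit arbitrary values on more entries than that. General upper bounds on the rank needed to fit all real values lose a factor of two, and some observation patterns force this loss. We prove that the parameter count is asymptotically exact for random patterns of any density with growing average degree, and for expanders. For example, suppose each entry of an $n\times n$ matrix is observed with probability $p$, where $pn\to\infty$. Then with high probability *every* real assignment to the observed entries has a completion of rank at most $(1+o(1))(1-\sqrt{1-p})\,n$, and almost every assignment needs this rank. For irregular patterns of maximum degree $\Delta$ with few four-cycles, we determine the worst-case rank up to $o(\Delta)$. In both settings, Gauss–Newton finds the completion from an initialization that depends on the values only through their norm.

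## 1 Introduction

Matrix factorization is the basic model of collaborative filtering and of many embedding methods. It assigns a vector $u_i\in\mathbb R^r$ to each row and $v_j\in\mathbb R^r$ to each column, and fits $\langle u_i,v_j\rangle$ to the data on a pattern $\Omega$ of observed entries. Its interpolation threshold is the *maximum completion rank* $r_{\max}(\Omega)$, the least $r$ at which every $y\in\mathbb R^\Omega$ can be fitted exactly.

Is this threshold given by counting parameters? For a random $n\times n$ pattern of density $p$, the count gives a lower bound of about $(1-\sqrt{1-p})\,n$. Freezing generic column vectors and solving one linear system per row gives an upper bound of about $pn$, provided $pn\gg\log n$. The ratio of the two is $1+\sqrt{1-p}$, which approaches two for sparse patterns. To our knowledge, no better leading constant was known for any $p<1$.

Computing the rank of the Jacobian at a generic point cannot close this gap, because it only shows that some open set of targets is reachable. Consider the triangular pattern $\{i\le j\}$. Generic values have a completion of rank $\lceil n/2\rceil$, but the values of the identity matrix force rank $n$.

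We close the gap by constructing factors whose output on $\Omega$ is *zero* and whose Jacobian still has full row rank. By homogeneity, every target is reachable from such a point. The difficulty is to build one with almost no spare parameters. Our contributions are as follows.

- For random and expander patterns, $r_{\max}$ is asymptotic to the parameter count (Theorem 2). So are the generic rank and all typical real ranks.
- For any pattern of maximum degree $\Delta$ with few four-cycles, $r_{\max}$ equals the parameter count of its densest subpattern up to $o(\Delta)$ (Theorem 3). No randomness or expansion is assumed.
- At these ranks, Gauss–Newton with unit step size converges quadratically for every target (Theorem 1).
- The same threshold governs the embedding dimension needed to reproduce rankings of the observed entries (Theorem 4).

## 2 Related Works

Most of matrix completion theory assumes that the data have low rank and asks when they can be recovered (Candès and Recht, 2009; Bhojanapalli and Jain, 2014). Singer and Cucuringu (2010) and Király et al. (2015) related recovery to rigidity theory and to the rank of a Jacobian. We assume nothing about the values.

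Bernstein, Blekherman and Sinn (2020) studied the completion rank of generic values. Over $\mathbb C$ there is one *generic* rank. Over $\mathbb R$ several *typical* ranks can occur, each on an open set; see also Dressler and Krone (2020). Blekherman and Teitler (2015) bound the maximum rank by twice the generic rank, and the triangular pattern shows that this cannot be improved in general.

Generic Jacobian ranks of random graphs have been studied in fixed dimension by Lew et al. (2023) and Dewar et al. (2026). Krivelevich et al. (2023) conjectured that rigidity follows the parameter count in growing dimension, and Peled and Peleg (2024) proved this for $p=o(n^{-1/2})$. These results concern generic configurations and do not give the worst-case constant.

The closest work in method is by Buczyński and Michałek (2026). They use regular decompositions of zero to show that the maximum and generic ranks of three-way tensors agree to leading order. We use the analogous notion, but our construction must adapt to a given pattern. Splitting a Jacobian into blocks by coloring vertices appears in Gross and Sullivant (2018). Our convergence proof follows the full-rank and stable-Jacobian argument of Zhang, Martens and Grosse (2019), with stability obtained by scaling as in Chizat et al. (2019). We also use the rescaling method of Barthe (1998) and Forster (2002), and the threshold argument of Kudekar et al. (2017) and Kumar et al. (2016) for erasure codes.

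## 3 Convergence Analysis of Gauss–Newton

Let $\theta=(U,V)$, where $U\in\mathbb R^{n_1\times r}$ has rows $u_i$ and $V\in\mathbb R^{n_2\times r}$ has rows $v_j$. The model output is $f(\theta)=(\langle u_i,v_j\rangle)_{(i,j)\in\Omega}$, and its Jacobian is $\mathbf J(\theta)$. For a target $y\in\mathbb R^\Omega$, the Gauss–Newton iteration is

$$\theta_{\ell+1}=\theta_\ell+\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}\big(y-f(\theta_\ell)\big),\qquad \mathbf J=\mathbf J(\theta_\ell).\tag{1}$$

We start it from a multiple of a point $\bar\theta$ with two properties.

**Condition 1 (Zero output).** $f(\bar\theta)=0$.

**Condition 2 (Full row rank).** The smallest eigenvalue $\sigma^2$ of $\mathbf J(\bar\theta)\mathbf J(\bar\theta)^\top$ is positive.

We call such a point a *regular zero*, and write $r_0(\Omega)$ for the least $r$ at which one exists. A *stress* of $(U,V)$ is a matrix $Z$ supported on $\Omega$ with $ZV=0$ and $Z^\top U=0$. The stresses form the kernel of $\mathbf J^\top$, so Condition 2 says that the only stress is zero.

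**Remark 1.** If $(U,V)$ satisfies Condition 2, then $([U,0],[0,V])$ satisfies both conditions. This doubles the rank, which is the loss we want to avoid.

**Theorem 1 (Gauss–Newton).** *Let $\bar\theta$ be a regular zero and let $y\in\mathbb R^\Omega$. Start (1) at $\theta_0=\lambda\bar\theta$, where $\lambda>0$ and $\lambda^2\sigma^2\ge8\|y\|$. Then the iterates are well defined and converge, and*

$$\|f(\theta_\ell)-y\|\le4^{\,1-2^\ell}\|y\|\qquad(\ell=0,1,2,\dots).$$

*In particular, $r_{\max}(\Omega)\le r_0(\Omega)$.*

**Proof Sketch.** Scaling keeps the output at zero and multiplies the singular values of the Jacobian by $\lambda$. The Lipschitz constant of the Jacobian does not change. For large $\lambda$, the iterates therefore stay where the Jacobian has full rank. Appendix A gives the details.

## 4 Completing Arbitrary Partial Matrices

We now bound $r_0(\Omega)$ for two classes of patterns.

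### 4.1 Notation

We view $\Omega$ as a bipartite graph whose vertices are the rows and columns and whose edges are the observed entries. The neighborhood of a vertex $w$ is $N(w)$. For a row set $I$ and a column set $J$, let $e(I,J)=|\Omega\cap(I\times J)|$. Deleting a vertex set $W$ leaves the pattern $\Omega-W$. Vectors in $\mathbb R^b$ are called *generic* if they avoid a proper algebraic subset. In particular, any $b$ or fewer of them are linearly independent.

### 4.2 Problem Setup

There are two parameter counts. Let $r_*$ be the smaller root of $r(n_1+n_2-r)=|\Omega|$, and let

$$a(\Omega)=\left\lceil\max_{I,J\neq\emptyset}\frac{e(I,J)}{|I|+|J|}\right\rceil .$$

For $r\le\min(n_1,n_2)$, the matrices of rank at most $r$ form a variety of dimension $r(n_1+n_2-r)$. Their entries in $I\times J$ depend on $r(|I|+|J|)$ parameters. Hence almost every $y$ needs rank at least $\max\{r_*,a(\Omega)\}$. Together with Theorem 1, this gives

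$$\max\{r_*,a(\Omega)\}\le r_{\max}(\Omega)\le r_0(\Omega).\tag{2}$$

Our first result concerns sequences of patterns with the following property.

**Assumption 1 (Well-spread patterns).** We have $n_2\le n_1=n=O(n_2)$. There are $p=p_n\in(0,1]$ with $pn\to\infty$ and $\zeta=\zeta_n\to0$ such that, for all $I$ and $J$,

$$\big|e(I,J)-p|I||J|\big|\le\zeta pn\,(|I|+|J|).$$

By the expander mixing lemma, this inequality holds for biregular patterns of density $p$ whose second singular value is $o(pn)$. It also holds for random patterns.

**Lemma 1.** *Let $n_2\le n_1=n=O(n_2)$ and $pn\to\infty$. If entries are observed independently with probability $p$, the inequality in Assumption 1 holds with $\zeta=(pn)^{-1/3}$ with probability $1-o(1)$.*

### 4.3 Well-Spread Patterns

**Theorem 2 (The parameter count suffices).** *Under Assumption 1,*

$$r_*\le r_{\max}(\Omega)\le r_0(\Omega)\le(1+o(1))\,r_* .$$

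*For square matrices, $r_{\max}(\Omega)=(1+o(1))(1-\sqrt{1-p})\,n$.*

The values may be chosen adversarially after the pattern is seen. By Theorem 1, a single point $\bar\theta$, suitably scaled, initializes Gauss–Newton for all of them.

To construct $\bar\theta$, we color the rows and columns so that no observed entry joins two vertices of the same color. Each color receives its own $b$ coordinates, which makes the output zero. The stress equations then split into blocks, one for each pair of a row color and a column color. We show that the blocks carry few stresses, and remove those with $o(r_*)$ extra coordinates.

### 4.4 Irregular Patterns

Define the *overlap* of row $i$ by

$$\omega(i)=\sum_{i'}|N(i)\cap N(i')|^2,$$

where the sum runs over all rows, including $i$. It counts closed walks of length four from $i$, so it is at most $\Delta^3$ when all degrees are at most $\Delta$.

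**Theorem 3 (Small overlap).** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If all degrees of $\Omega$ are at most the integer $\Delta$, and $\omega(i)\le\delta\Delta^3$ for every row $i$, then*

$$a(\Omega)\le r_{\max}(\Omega)\le r_0(\Omega)\le a(\Omega)+\varepsilon\Delta .$$

**Remark 2.** The size of the matrix plays no role. The hypothesis holds whenever $\Delta\ge2/\delta$ and distinct rows share at most $\delta\Delta/2$ columns. For example, every $\Delta$-regular pattern without four-cycles has $r_{\max}=(1/2+o(1))\Delta$ as $\Delta\to\infty$. Some hypothesis is needed, since the full $\Delta\times\Delta$ pattern has $a=\lceil\Delta/2\rceil$ and $r_{\max}=\Delta$.

### 4.5 Bounding the Stress Dimension

Place generic vectors $x_w\in\mathbb R^b$ on the vertices of a pattern $H$. Let $s_b(H)$ be the dimension of its stress space

$$\Big\{z\in\mathbb R^H:\ \sum_{w'\in N(w)}z_{ww'}x_{w'}=0\text{ for every vertex }w\Big\}.$$

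The next two lemmas control sparse and dense blocks, respectively.

**Lemma 2.** *If $a(H)\le b$ and $H$ has no cycle shorter than $g$, then $s_b(H)\le2|H|/g$.*

The proof rests on one observation. The entrywise product of a stress and an infinitesimal motion is a circulation on $H$. If there were many stresses, there would also be many motions, and the Hadamard product of the two orthogonal projectors would have a column concentrated on one edge. A circulation cannot be so concentrated when all cycles are long.

**Lemma 3.** *Fix $p\in(0,1)$ and $\xi>0$. Let $B_1,B_2\to\infty$, and let $b\le\min(B_1,B_2)$ satisfy*

$$(1-b/B_1)(1-b/B_2)\le1-p-\xi .$$

*If $H$ is a $B_1\times B_2$ pattern whose entries are observed independently with probability $p$, then $\mathbb E\,s_b(H)=o(B_1B_2)$.*

## 5 Rankings and Sparse Corrections

In many applications only the order of the scores matters. Let $r_{\rm ord}(\Omega)$ be the least $r$ such that every strict ordering of $\Omega$ is induced by some matrix of rank at most $r$. This weaker requirement saves nothing to leading order.

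**Theorem 4.** *Under Assumption 1, $r_{\rm ord}(\Omega)=(1+o(1))r_*$. For fixed $\varepsilon\in(0,1)$, rank at most $(1-\varepsilon)r_*$ realizes only an $o(1)$ fraction of the orderings.*

Theorem 2 also applies to low-rank-plus-sparse models. Valiant (1977) observed that $(n-r)^2$ changes reduce any $n\times n$ matrix to rank at most $r$. Those changes fill a submatrix that depends on the input. Asymptotically the same number of changes suffices at fixed, evenly spread positions.

**Corollary 1.** *Fix $q\in(0,1)$. There is a set $K$ with $(q+o(1))n$ entries in each row and column such that every real $n\times n$ matrix can be reduced to rank at most $(1-\sqrt q+o(1))n$ by changing only entries in $K$. The constant $1-\sqrt q$ is optimal.*

## 6 Conclusion

We determined the leading term of the interpolation threshold of matrix factorization on random and expander patterns. For patterns with small overlap, we determined it up to $o(\Delta)$. On these patterns, adversarial real values cost asymptotically no more rank than generic ones.

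We have not optimized the error terms, and we give no quantitative bound on $\sigma$, so the interpolating factors may be large. Exact thresholds at bounded degree and the positive semidefinite problem are not addressed here.

## A Proof of Theorem 1

Use the Euclidean norm on parameters. Since $f$ is bilinear in $(U,V)$, the map $\theta\mapsto\mathbf J(\theta)$ is linear, and

$$f(\theta+h)=f(\theta)+\mathbf J(\theta)h+f(h),\qquad\|f(h)\|\le\tfrac12\|h\|^2,\qquad\|\mathbf J(h)\|_{\rm op}\le\|h\|.$$

Put $\Sigma=\lambda\sigma$ and $e_\ell=\|f(\theta_\ell)-y\|$, so that $e_0=\|y\|\le\Sigma^2/8$.

Suppose $\|\theta_\ell-\theta_0\|\le\Sigma/2$. Then $\mathbf J(\theta_\ell)$ has full row rank, with smallest singular value at least $\Sigma/2$. The next step has norm at most $2e_\ell/\Sigma$, and so $e_{\ell+1}\le2e_\ell^2/\Sigma^2$.

As long as the iterates stay in this ball, induction gives $e_\ell\le4^{1-2^\ell}e_0\le4^{-\ell}e_0$. The steps then have total length at most $\frac43\cdot2e_0/\Sigma\le\Sigma/3$. Hence the iterates never leave the ball, and they converge to a solution of $f(\theta)=y$. ∎

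## B Proofs for Section 4

By (2), only the upper bounds on $r_0$ need proof. Lemmas 1–3 are proved in B.4.

### B.1 Building Regular Zeros

**Lemma 4 (Deletion).** *Let $W$ be a vertex set and $s$ a positive integer. Suppose every vertex outside $W$ has at most $s$ neighbors in $W$, and every nonempty $W'\subseteq W$ contains a vertex with at most $s$ neighbors in $W'$. Then $r_0(\Omega)\le r_0(\Omega-W)+2s$.*

*Proof.* Pad a regular zero of $\Omega-W$ with two blocks of $s$ zero coordinates. Choose generic $x_w\in\mathbb R^s$ for $w\in W$. Set $u_i=(0,x_i,0)$ for rows in $W$ and $v_j=(0,0,x_j)$ for columns in $W$. The output is zero.

A stress $Z$ satisfies $\sum_{w'\in N(w)\cap W}Z_{ww'}x_{w'}=0$ at every vertex $w$. Such a relation cannot have between $1$ and $s$ nonzero terms. Taking $w\notin W$ shows that $Z$ vanishes between $W$ and its complement. Applying the hypothesis to the endpoints of the nonzero entries inside $W$ shows that there are none. So $Z$ is a stress of $\Omega-W$, and hence zero. ∎

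Now color the vertices with $k$ colors, with row classes $R_c$ and column classes $C_c$. The coloring is *proper* if no $R_c\times C_c$ contains an observed entry. Give the vertices generic vectors $x_w\in\mathbb R^b$.

For a subset $I$ of one row class, let $S(I)$ be the space of matrices supported on the observed entries in rows $I$ whose restriction to each $I\times C_c$ is a stress for these vectors. Then

$$\dim S(I)=\sum_c s_b\big(\Omega\cap(I\times C_c)\big).$$

**Lemma 5 (Repair).** *Let the coloring be proper and let $t$ be a positive integer. Suppose that*

$$\dim S(I)\le t\cdot\operatorname{rank}Z$$

*whenever $I$ is a nonempty subset of a row class and $Z\in S(I)$ has more than $t$ nonzero entries in every row of $I$. Then $r_0(\Omega)\le kb+t$.*

*Proof.* Let $c(w)$ be the color of $w$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. For $Y\in\mathbb R^{n_2\times t}$ with rows $Y_j$, set

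$$u_i=(\mathbf e_{c(i)}\otimes x_i,\ 0),\qquad v_j=(\mathbf e_{c(j)}\otimes x_j,\ Y_j).$$

The output is zero because the coloring is proper.

We now choose $Y$. Fix $I$ and $\rho\ge1$ with $\dim S(I)\le t\rho$. Consider the pairs $(Z,Y)$ such that $Z\in S(I)$ has unit norm and rank $\rho$, and $ZY=0$. They form a semialgebraic set of dimension at most

$$\dim S(I)-1+t(n_2-\rho)<tn_2 .$$

Its projection to $Y$ therefore has measure zero. Choose $Y$ outside these finitely many projections, with any $t$ or fewer rows independent.

The restriction of a stress of $(U,V)$ to one row class is again a stress, because different classes use different coordinates of $U$. So if a nonzero stress exists, there is one, $Z$, whose set $I$ of nonzero rows lies in one class. It satisfies $Z\in S(I)$ and $ZY=0$. The second equation forces more than $t$ nonzero entries in each row of $I$. The hypothesis then gives $\dim S(I)\le t\operatorname{rank}Z$, contradicting the choice of $Y$. ∎

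### B.2 Proof of Theorem 3

We use the Lovász local lemma in its symmetric form. If bad events are determined by independent variables, each has probability at most $\pi$, each shares variables with at most $m$ others, and $e\pi(m+1)\le1$, then some outcome avoids them all. We also need a concentration bound.

**Lemma 6.** *Let vertices choose colors in $[k]$ independently, not necessarily uniformly. Let $X_c\ge0$ be a function of the set of vertices of color $c$, with $\mathbb Ee^{X_c}\le M$. Suppose these functions are all nondecreasing or all nonincreasing. Then for $0<\eta\le1$,*

$$\mathbb P\Big(\sum_cX_c\ge\sum_c\mathbb EX_c+\eta k\Big)\le e^{-\eta^2k/(4M)}.$$

*Proof.* The indicators that a given vertex has a given color are negatively associated (Dubhashi and Ranjan, 1998). Hence $\mathbb E\prod_ce^{\lambda X_c}\le\prod_c\mathbb Ee^{\lambda X_c}$ for $\lambda\ge0$. For $0\le\lambda\le1$ and $x\ge0$ we have $e^{\lambda x}\le1+\lambda x+\lambda^2e^x$. Apply Markov's inequality with $\lambda=\eta/(2M)$. ∎

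**Parameters.** Assume $\Omega\ne\emptyset$ and $\varepsilon<1$, and write $a=a(\Omega)\le\Delta$. By Hall's theorem, each entry can be assigned to its row or its column so that every vertex *owns* at most $a$ entries.

Choose an integer $D\ge6/\varepsilon$, and put $\gamma=\varepsilon/D$ and $\beta=\varepsilon\gamma$. By Bernstein's inequality, we may take $D$ so large that every sum $X$ of independent Bernoulli variables with mean $\mu\le D+3$ satisfies

$$\mathbb P(X\ge\mu+\varepsilon D/2)\le\beta,\qquad\mathbb E(X-\mu-\varepsilon D/2)_+\le\beta.\tag{3}$$

Set

$$g=\lceil1/\gamma\rceil,\quad q=4^{-D},\quad\eta=\frac{\beta q}{4D},\quad k=\lceil\Delta/D\rceil,\quad b=\lceil a/k+\varepsilon D\rceil .$$

We choose $\delta$ last. Since $\delta\Delta^3\ge1$, a small $\delta$ makes $\Delta$ and $k$ as large as we wish. In particular, we may assume $2\le k\le\Delta/2$ and $kb\le a+3\varepsilon\Delta$.

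**Step 1: coloring the rows.** Color the rows independently and uniformly. Let $R$ be the class of row $i$. Call an entry $(i,j)$ *crowded* if column $j$ has more than $2D$ entries in $R$, or owns more than $b$ entries in $R$. Let $n_\ell(i)$ count the cycles of length $2\ell$ through $i$ whose rows all lie in $R$, and put

$$\kappa(i)=\sum_{\ell=2}^g n_\ell(i)\Big(\frac2{qk}\Big)^{\ell-1}.$$

Call row $i$ *bad* if it has more than $\gamma\Delta$ crowded entries or if $\kappa(i)>\gamma\Delta$.

By (3), an entry is crowded with probability at most $2\beta$. Let $A$ be the $0/1$ matrix of $\Omega$, so that $\|A\|_{\rm op}\le\Delta$. The total number of $2\ell$-cycles through $i$ is at most

$$((AA^\top)^\ell)_{ii}\le\Delta^{2\ell-4}\omega(i)\le\delta\Delta^{2\ell-1}.$$

Therefore $\mathbb E\kappa(i)\le\delta\Delta\sum_{\ell=2}^g(2D^2/q)^{\ell-1}\le\beta\Delta$ for small $\delta$. By Markov's inequality, a row is bad with probability at most $3\varepsilon$.

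Let $F_j$ be the set of colors absent from $N(j)$. A given color lies in $F_j$ with probability $q_j=(1-1/k)^{|N(j)|}\ge q$. Define

$$L_{ic}=\sum_{j:\ i\text{ owns }(i,j)}\frac{\mathbf 1\{c\in F_j\}}{kq_j},$$

so that $\mathbb EL_{ic}\le a/k$. Put $m_{jj'}=|N(j)\cap N(j')|$, and note that $\sum_{j,j'\in N(i)}m_{jj'}=\omega(i)$. Convexity gives $(1-1/k)^{-m}-1\le m/(q\Delta)$ for $0\le m\le\Delta$. Hence, for small $\delta$,

$$\operatorname{Var}L_{ic}\le\frac1{k^2}\sum_{j,j'\in N(i)}\big((1-1/k)^{-m_{jj'}}-1\big)\le\frac{\delta D^2}{q}\le\eta .$$

By Chebyshev's inequality, $\mathbb P(L_{ic}>a/k+1)\le\eta$.

We claim that some row coloring has all three of the following properties.

1. Every column $j$ has $|F_j|\ge(q_j-\eta)k$.
2. Every column meets at most $4\varepsilon\Delta$ bad rows.
3. For every row $i$, at most $2\eta k$ colors $c$ have $L_{ic}>a/k+1$.

Apply Lemma 6 with $X_c$ equal, respectively, to $\mathbf 1\{c\notin F_j\}$, to the number of bad rows in $R_c\cap N(j)$, and to $\mathbf 1\{L_{ic}>a/k+1\}$. The first two are nondecreasing in $R_c$, and the third is nonincreasing. In each case $M=e^{2D}$ is valid.

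So each requirement at a given vertex fails with probability exponentially small in $k$. It depends only on rows within distance $g+3$ of that vertex, and so shares variables with $\Delta^{O(g)}$ others. Since $\Delta\le Dk$, the local lemma proves the claim.

Fix such a coloring and delete the bad rows. By Lemma 4, this costs at most $2\lceil4\varepsilon\Delta\rceil$ in rank.

**Step 2: coloring the columns.** Let each column $j$ choose a uniform color from $F_j$, independently. The resulting coloring is proper. By property 1, each available color has probability at most

$$\frac{1+1/D}{kq_j}\le\frac2{qk}.$$

Fix a remaining row $i$, and let $N_{ic}$ count the entries it owns in $C_c$. If $L_{ic}\le a/k+1$, then $\mathbb EN_{ic}\le a/k+3$, and (3) gives $\mathbb E(N_{ic}-b)_+\le\beta$. For the other colors, $\mathbb EN_{ic}\le2D/q$. By property 3,

$$\sum_c\mathbb E(N_{ic}-b)_+\le\beta k+4\eta kD/q=2\beta k\le\gamma\Delta .$$

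Let $M_{ic}$ count the entries of row $i$ that lie on a cycle of length at most $2g$ inside the block $R_{c(i)}\times C_c$. A cycle through $i$ uses two entries of that row. Its $\ell$ columns share a color with probability at most $(2/(qk))^{\ell-1}$. Hence $\sum_c\mathbb EM_{ic}\le2\kappa(i)\le2\gamma\Delta$.

The variable $X_c=(N_{ic}-b)_++M_{ic}$ is nondecreasing in $C_c$ and is at most $2|N(i)\cap C_c|$. So $\mathbb Ee^{X_c}$ is bounded in terms of $D$. Moreover, $X_c$ depends only on columns within distance $g$ of $i$. Lemma 6 and the local lemma give a column coloring with $\sum_cX_c\le4\gamma\Delta$ for every remaining row.

**Step 3: repair.** Mark the crowded entries and the entries counted by the $M_{ic}$. For each $i$ and $c$, also mark $(N_{ic}-b)_+$ of the entries that $i$ owns in $C_c$. Each row has at most $5\gamma\Delta$ marked entries.

In every block, the unmarked entries form a graph with no cycle shorter than $2g$, in which each vertex owns at most $b$ edges. Lemma 2 applies to all its subgraphs. Restoring one marked entry raises the stress dimension by at most one. So for every subset $I$ of a row class,

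$$\dim S(I)\le5\gamma\Delta|I|+\Delta|I|/g\le6\gamma\Delta|I| .$$

Let $t=\lceil12\varepsilon\Delta\rceil$, and let $Z\in S(I)$ have more than $t$ nonzero entries in every row of $I$. Since $t\ge\gamma\Delta$, each of these rows has a nonzero entry that is not crowded. Thus the columns of $Z$ with at most $2D$ nonzero entries have supports that cover $I$. A maximal independent subset of those columns also covers $I$, so $\operatorname{rank}Z\ge|I|/(2D)$. Therefore

$$\dim S(I)\le12\gamma D\Delta\operatorname{rank}Z\le t\operatorname{rank}Z .$$

Lemma 5 now gives $r_0(\Omega)\le kb+t+2\lceil4\varepsilon\Delta\rceil\le a+24\varepsilon\Delta$. Replace $\varepsilon$ by $\varepsilon/24$. ∎

### B.3 Proof of Theorem 2

Assumption 1 gives $|\Omega|=(1+o(1))pn_1n_2$. By passing to subsequences, we may assume that $p$ converges and that $n_1/n_2\to\alpha\in[1,\infty)$. Fix a small $\varepsilon>0$. Constants in $O(\cdot)$ may depend on $\alpha$.

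**Case 1: $p\to1$.** Here $r_*=(1-o(1))n_2$. Taking $U=0$ and $V$ equal to the identity gives a regular zero with $r=n_2$.

**Case 2: $p\to0$.** Put $d=pn$. Let $W_0$ consist of the rows of degree above $(1+\varepsilon)pn_2$ and the columns of degree above $(1+\varepsilon)pn_1$. Assumption 1, applied to each of these sets and the whole opposite side, gives $|W_0|=o(n)$. It also shows that any vertex set $W'$ with $|W'|\le2|W_0|$ spans at most

$$p|W'|^2+\zeta d|W'|=o(d)\,|W'|\tag{4}$$

edges.

Starting from $W_0$, repeatedly add a vertex with more than $\varepsilon d$ neighbors in the current set. By (4), this stops after at most $|W_0|$ additions. By (4) again, the final set $W$ satisfies the hypotheses of Lemma 4 with $s=\lceil\varepsilon d\rceil$.

In $\Omega'=\Omega-W$, all degrees are at most $2d$, and $e(I,J)\le(1+\varepsilon)p\min(n_2|I|,n_1|J|)$. Hence

$$a(\Omega')\le(1+\varepsilon)\frac{pn_1n_2}{n_1+n_2}+1 .$$

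Next we bound the overlap of a row $i$ in $\Omega'$. Fix $\tau>0$. Let $J$ be the neighborhood of $i$ in $\Omega'$, and let $I$ be the set of rows with at least $\tau d$ neighbors in $J$. Then

$$\tau d|I|\le e(I,J)\le2pd|I|+\zeta d(|I|+2d),$$

so $|I|=o(d)$, uniformly in $i$. It follows that $\omega(i)\le(|I|+\tau d)(2d)^2$. As $\tau$ is arbitrary, $\max_i\omega(i)=o(d^3)$.

Theorem 3 with $\Delta=\lceil2d\rceil$, followed by Lemma 4, gives

$$r_0(\Omega)\le\frac{pn_1n_2}{n_1+n_2}+O(\varepsilon d).$$

This suffices because $r_*\ge|\Omega|/(n_1+n_2)=\Theta(d)$.

**Case 3: $p$ has a limit in $(0,1)$.** Write $p$ for the limit. Then $r_*/n_2\to\rho_*\in(0,1)$, where $(1-\rho_*/\alpha)(1-\rho_*)=1-p$. Take $\varepsilon<1-\rho_*$.

We use the standard sampling property of quasirandom graphs (Chung et al., 1989). A submatrix of $A$ of fixed size, on uniformly random distinct rows and columns, converges in distribution to independent Bernoulli($p$) entries. To verify this, sample with replacement and consider the expectation of a product of distinct entries of the submatrix. Replacing one factor by $p$ changes the expectation by at most

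$$\max_{I,J}\frac{|e(I,J)-p|I||J||}{n_1n_2}=o(1).$$

Let $h_2$ be the binary entropy, and fix $\tau\in(0,1/2)$ with $2^{\alpha h_2(\tau)}p^{\rho_*}<1$. For an integer $B\ge1/\varepsilon$, put $B_1=\lfloor\alpha B\rfloor$ and $b=\lceil(\rho_*+\varepsilon)B\rceil$. By Lemma 3, we can fix $B$ so large that a random $B_1\times B$ pattern $H$ of density $p$ satisfies

$$\mathbb E\,s_b(H)\le\varepsilon^2\tau B^2,\qquad\text{and also}\qquad2\cdot2^{h_2(\tau)B_1}p^b<\varepsilon.\tag{5}$$

Choose at random $k=\min(\lfloor n_1/B_1\rfloor,\lfloor n_2/B\rfloor)$ disjoint row classes of size $B_1$ and $k$ disjoint column classes of size $B$. This leaves out $O(\varepsilon n_2)$ vertices. Call a row class $R$ *good* if it has both of the following properties.

1. $\sum_cs_b(\Omega\cap(R\times C_c))\le\varepsilon\tau kB^2$.
2. For every $K\subseteq R$, at most $2p^{|K|}n_2$ columns are observed in all rows of $K$.

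By sampling, (5) and Markov's inequality, property 1 fails with probability at most $\varepsilon+o(1)$. The fraction of columns observed in all rows of $K$ has first and second moments tending to $p^{|K|}$ and $p^{2|K|}$. So property 2 fails with probability $o(1)$.

Join a row class to a column class if their block contains no observed entry. This auxiliary graph has a matching of expected size $(1-o(1))k$. To see this, take $\lfloor k/L\rfloor$ disjoint $L\times L$ pieces of it, with $L$ fixed. Each piece converges in distribution to a random bipartite graph with edge probability $(1-p)^{B_1B}>0$. Such a graph has a perfect matching with probability tending to one as $L\to\infty$.

Hence some choice of classes yields at least $(1-2\varepsilon)k$ matched pairs whose row class is good. Give each such pair its own color and delete all other vertices. The coloring is proper. By Lemma 4 with $s=|W|+1$, where $W$ is the deleted set, the deletion costs $O(\varepsilon n_2)$.

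Let $t=\lceil\varepsilon n_2\rceil$, and let $Z\in S(I)$ be as in Lemma 5. Then $Z$ has more than $t$ nonzero columns. Each of them is a linear relation among generic vectors in $\mathbb R^b$, so it has more than $b$ nonzero entries. By property 2, any one support is shared by at most $2p^bn_2$ of these columns.

Vectors in a $\rho$-dimensional subspace of $\mathbb R^{B_1}$ have at most $\sum_{m\le\rho}\binom{B_1}m$ distinct supports. Indeed, the set of coordinate functionals vanishing at a vector is determined by a maximal subset that is independent on the subspace. If $\operatorname{rank}Z\le\tau B_1$, then $Z$ would have at most $2^{h_2(\tau)B_1}\cdot2p^bn_2<t$ nonzero columns, by (5). So $\operatorname{rank}Z>\tau B_1$, and

$$\dim S(I)\le\varepsilon\tau kB^2\le t\,\tau B_1\le t\operatorname{rank}Z .$$

Lemma 5 gives $r_0(\Omega)\le kb+t+O(\varepsilon n_2)=(\rho_*+O(\varepsilon))n_2$. Let $\varepsilon\to0$. ∎

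### B.4 Technical Proofs

**Proof of Lemma 1.** Let $s=|I|+|J|\ge1$ and $x=n/s\ge1/2$. The variable $e(I,J)$ has variance at most $ps^2$. By Bennett's inequality, it deviates from its mean by more than $\zeta pns$ with probability at most

$$2\exp\big(-\tfrac12\zeta pns\log(1+\zeta x)\big)\le2(2ex)^{-\zeta^2pns/6}.$$

Here we used $\log(1+\zeta x)\ge\zeta\log(1+x)$ and $(1+x)^3\ge2ex$. There are at most $(2ex)^s$ pairs $(I,J)$ of total size $s$. Since $2ex\ge e$ and $\zeta^2pn\to\infty$, the union bound over all $s$ is $o(1)$. ∎

**Proof of Lemma 2.** Put $\eta=2/g$ and suppose $s_b(H)>\eta|H|$. Choose an edge set $F\subseteq H$ maximizing $s_b(F)-\eta|F|$, and let $S\subseteq\mathbb R^F$ be its stress space. Then $F\neq\emptyset$ and $\dim S>\eta|F|$. For every $E\subseteq F$, maximality shows that the projection of $S$ to $\mathbb R^E$ has dimension

$$s_b(F)-s_b(F\setminus E)\ge\eta|E|.\tag{6}$$

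In particular, every edge of $F$ carries a stress. So every vertex incident to $F$ has degree greater than $b$ in $F$.

*Motions.* Let $P\subseteq\mathbb R^F$ consist of the vectors $\phi_{ij}=\langle f_i,x_j\rangle$, and let $Q$ consist of the vectors $\phi_{ij}=\langle x_i,f_j\rangle$, where the $f_w\in\mathbb R^b$ are arbitrary. Then $S=(P+Q)^\perp$. By the degree bound, $\dim P+\dim Q$ is $b$ times the number of vertices of $F$. This is at least $|F|$, because $a(H)\le b$. So $T=P\cap Q$ satisfies

$$\dim T=\dim P+\dim Q-|F|+\dim S>\eta|F| .$$

For $z\in S$ and $\phi\in T$, the entrywise product $\psi=z\odot\phi$ sums to zero at each vertex. At a row $i$, for example, the sum is $\langle f_i,\sum_jz_{ij}x_j\rangle=0$. With edges oriented from rows to columns, $\psi$ is therefore a circulation. Decomposing it into cycle flows that agree with it in sign gives

$$\|\psi\|_1\ge g\,|\psi_e|\qquad\text{for every }e\in F.\tag{7}$$

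*Rescaling.* Let the columns of $G$ be a basis of $S$. For $t\in[0,\infty)^F$, define

$$\Phi(t)=\log\det\big(G^\top\operatorname{diag}(\exp t)\,G\big)-\frac\eta2\sum_et_e .$$

By Cauchy–Binet, the determinant equals $\sum_K\det(G_K)^2\exp(\sum_{e\in K}t_e)$, where $K$ ranges over the row bases of $G$. By (6), the basis chosen greedily in decreasing order of $t_e$ has weight

$$\int_0^\infty\operatorname{rank}\big(G_{\{e:\,t_e>u\}}\big)\,du\ge\eta\sum_et_e .$$

Thus $\Phi(t)\ge\frac\eta2\sum_et_e-C$ for a constant $C$, and $\Phi$ attains its minimum. At a minimizer, all partial derivatives are nonnegative. Let $\Lambda=\operatorname{diag}(\exp(t/2))$ at this point, and let $\Pi$ be the orthogonal projector onto $\Lambda S$. Since $\partial\Phi/\partial t_e=\Pi_{ee}-\eta/2$, we get $\Pi_{ee}\ge\eta/2$ for all $e$.

*The Hadamard product.* Let $\Pi'$ be the orthogonal projector onto $\Lambda^{-1}T$. Its trace exceeds $\eta|F|$, so $\Pi'_{ee}>\eta$ for some $e$. Column $e$ of $\Pi\odot\Pi'$ has the form $z\odot\phi$, because the scalings cancel. Its entry at $e$ is $\Pi_{ee}\Pi'_{ee}$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $(\Pi_{ee}\Pi'_{ee})^{1/2}$. So (7) gives $\Pi_{ee}\Pi'_{ee}\le1/g^2$. But $\Pi_{ee}\Pi'_{ee}>\eta^2/2=2/g^2$, a contradiction. ∎

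**Proof of Lemma 3.** Because the vectors are generic, $s_b$ is invariant under permutations of the rows and of the columns. Include each entry other than $(1,1)$ independently with probability $x$. Let $h(x)$ be the probability that the Jacobian rows of the included entries span the Jacobian row of $(1,1)$. This event is increasing.

Adding an entry raises $s_b$ by one exactly when its Jacobian row is already spanned. Differentiating the expectation and using symmetry gives

$$\frac{d}{dx}\mathbb E_x\,s_b(H)=B_1B_2\,h(x).$$

The full pattern has stress dimension $(B_1-b)(B_2-b)$. Hence

$$\int_0^1h(x)\,dx\le1-p-\xi,\qquad\mathbb E_p\,s_b(H)\le B_1B_2\,h(p).\tag{8}$$

By Russo's formula, $h'$ is the sum of the influences of the variables, where the influence of a variable is the probability that it is pivotal. Talagrand (1994, Corollary 1.2) shows that every increasing event under a product Bernoulli measure satisfies

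$$h'\ge c\,h(1-h)\log(1/\iota),$$

where $\iota$ is the largest influence and $c>0$ is absolute.

The permutations fixing $(1,1)$ preserve our event, and their orbits on the other entries have size at least $m=\min(B_1,B_2)-1$. If $\iota\ge m^{-1/2}$, then $h'\ge\sqrt m$. Otherwise we use Talagrand's bound. In both cases $h'\ge c'h(1-h)\log m$ for an absolute constant $c'>0$.

Suppose $h(p)$ stays bounded away from zero along a subsequence. Integrating the last inequality gives $h(p+\xi/2)\to1$ along it. Then $\int_0^1h\ge1-p-\xi/2-o(1)$, contradicting (8). So $h(p)\to0$, and the second bound in (8) finishes the proof. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** Since $r_{\rm ord}\le r_{\max}$, the upper bound follows from Theorem 2. The lower bound is a sign-pattern count, as in Bilu and Linial (2005).

Let $m=|\Omega|$, let $1\le r\le(1-\varepsilon)r_*$, and put $P=r(n_1+n_2-r)$. Since $2r_*\le n_1+n_2$, we have $P\le(1-\varepsilon^2)m$.

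A strict ordering survives small perturbations. After a perturbation and a change of basis, we may therefore assume that the first $r$ rows of $U$ form the identity. The ordering is then determined by the signs of $\binom m2$ polynomials of degree at most two in $P$ variables.

Warren (1968) shows that $M\ge P$ such polynomials have at most $(8eM/P)^P$ sign patterns without zeros. The number of realizable orderings is thus at most

$$\Big(\frac{4em^2}P\Big)^P\le\Big(\frac{4em}{1-\varepsilon^2}\Big)^{(1-\varepsilon^2)m}=o(m!).$$

This proves both claims. ∎

**Proof of Corollary 1.** Let $\Omega$ be a random pattern of density $1-q$, and let $K$ be its complement. With probability $1-o(1)$, every row and column of $K$ has $(q+o(1))n$ entries. Lemma 1 and Theorem 2 then give the rank bound.

Conversely, the matrices that differ from a matrix of rank at most $r$ in at most $|K|$ entries form a set of dimension at most $r(2n-r)+|K|$. For this set to contain every matrix we need $(n-r)^2\le|K|$, that is, $r\ge(1-\sqrt q-o(1))n$. ∎
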